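# Strong Consistency of Variance Estimators for Reversible MCMC Samplers, without Mixing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a square-integrable function of a reversible, Harris ergodic Markov chain. If its asymptotic variance is finite, then batch means and the usual continuous lag-window estimators converge to it almost surely, for every regularly growing batch size of order $o(n/\log\log n)$. No mixing rate or higher moment is needed, and this range of batch sizes is sharp. If the variance is infinite, batch means diverges for growing batch sizes of order $O(n/\log n)$. Geyer's three initial sequence estimators are also shown to be strongly consistent, provided that $F$ is bounded on one side, or that $|F|$ is bounded by a square-integrable function with finite asymptotic variance. As a consequence, optimal coefficients can be estimated for arbitrary control variates, and fixed-width stopping rules are asymptotically valid, whenever the asymptotic covariance matrix is finite and nonsingular.

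## 1 Introduction

Most uses of Markov chain Monte Carlo (MCMC) output depend on one number, the asymptotic variance $\sigma_F^2$ of the average of a function $F$ along the chain. It determines the standard error, the effective sample size, the time at which the simulation can be stopped, and the gain from any method of variance reduction. In practice it has to be estimated from the same run as the average itself.

For reversible samplers, Kipnis and Varadhan (1986) proved that the central limit theorem holds as soon as $\sigma_F^2$ is finite. The known guarantees for the common estimators of $\sigma_F^2$ ask for much more, typically a rate of convergence for the chain and higher moments for $F$. Such rates are rarely available for realistic posteriors. This paper shows that they are unnecessary. For any reversible, Harris ergodic chain and any square-integrable $F$, we prove the following.

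* If $\sigma_F^2<\infty$, batch means and the usual continuous lag-window estimators are strongly consistent for every regularly growing batch size $b_n=o(n/\log\log n)$. If $\sigma_F^2=\infty$, batch means diverges whenever $b_n\to\infty$ and $b_n=O(n/\log n)$. So batch means with the customary $b_n=\lfloor\sqrt n\rfloor$ always has the correct limit in $[0,\infty]$.
* The initial positive, monotone and convex sequence estimators of Geyer (1992) converge almost surely to $\sigma_F^2$ if $F$ is bounded on one side. The same holds if $|F|\le W$ for some square-integrable $W$ with $\sigma_W^2<\infty$.

The standard route to strong consistency is that of Damerdji (1991, 1994), who approximates the partial sums by a Brownian motion with a polynomially smaller error. It was applied to geometrically ergodic samplers by Jones et al. (2006), Bednorz and Łatuszyński (2007) and Flegal and Jones (2010), and to polynomially ergodic ones by Vats, Flegal and Jones (2018, 2019). Atchadé (2011) uses martingale approximations under drift conditions. These results do not require reversibility, but they all require rates and additional moments. Second moments alone do not provide such a Brownian approximation, even for independent samples. Regenerative estimators (Hobert et al., 2002) avoid the issue, but need an explicit minorization.

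Geyer's estimators were designed for reversible chains and have no tuning parameter. They underlie widely used effective sample size calculations (Vehtari et al., 2021). Geyer proved that asymptotically they do not underestimate $\sigma_F^2$, and the multivariate results of Kosorok (2000) and Dai and Jones (2017) are one-sided too. We know of no published proof of the matching upper bound. Berg and Song (2023) obtain consistency for a different shape-constrained estimator, assuming a spectral gap.

Our starting point is the work of Dellaportas and Kontoyiannis (2009). They identify the difficulty of estimating $\sigma_F^2$ as a basic obstacle to the use of control variates. They then show that, for the control variates $U=G-PG$ of Henderson (1997), reversibility turns the relevant infinite sums into one-step expectations. We use these control variates in the analysis only, so the estimators never need $PG$. If $\sigma_F^2$ is finite, a bounded control variate removes nearly all of it, and a maximal inequality shows that the remainder contributes little to the estimate. If $\sigma_F^2$ is infinite, the same one-step formulae force the batch sums to spread out.

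Several classical tools are used. The forward-backward martingale decomposition is due to Lyons and Zheng (1988); for its use in limit theorems see Wu (1999) and Longla, Peligrad and Peligrad (2012). Brown, Rosenthal and Zhou (2026) use it to deduce second-moment properties from a central limit theorem, a converse related to our Lemma 2. We also use dyadic decompositions of Whitney and Calderón–Zygmund type, and the decoupling inequality of Costello, Tao and Vu (2006).

Section 2 introduces the setting, the control variates and the estimators. Section 3 illustrates the scope and the limits of the results, which are stated precisely in Section 4. Section 5 lists what remains open, and the theorems are proved in the appendix.

## 2 Variance Estimation for Reversible Chains

### 2.1 The setting

Let $\{X_n\}$ be a Markov chain on a general state space, with transition kernel $P$ and invariant distribution $\pi$, and let $F$ be a real-valued function. Our standing assumption is:

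**(R)** The chain is reversible, $\|P^n(x,\cdot)-\pi\|_{\rm TV}\to0$ for every $x$, and $\pi(F^2)<\infty$.

Write $\|\cdot\|$ for the norm of $L_2(\pi)$, and
$$\bar F=F-\pi(F),\qquad Y_i=\bar F(X_i),\qquad S_n=\sum_{i=0}^{n-1}Y_i,\qquad \mu_n(F)=\frac1n\sum_{i=0}^{n-1}F(X_i).$$
The stationary autocovariances are $\gamma_m=\int t^m\rho(dt)$, where $\rho$ is the spectral measure of $\bar F$. Under (R) we have $\|P^m\bar F\|\to0$, so $\rho$ is carried by $(-1,1)$, and
$$\sigma_F^2:=\lim_{n\to\infty}\frac{E_\pi S_n^2}{n}=\gamma_0+2\sum_{m\ge1}\gamma_m=\int\frac{1+t}{1-t}\,\rho(dt)\in[0,\infty].\tag{1}$$
Where it is finite, $F\mapsto\sigma_F$ is a Hilbert seminorm. The sequence
$$\Gamma_m=\gamma_{2m}+\gamma_{2m+1}=\int t^{2m}(1+t)\,\rho(dt)$$
is convex and decreases to zero.

We call $F$ *dominated* if $|F|\le W$ for some $W\in L_2(\pi)$ with $\sigma_W^2<\infty$.

### 2.2 Control variates

For $G\in L_2(\pi)$ put
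$$K(G)=\|G\|^2-\|PG\|^2=E_\pi\big|G(X_1)-PG(X_0)\big|^2,\qquad c(G)=\pi\big(\bar F(G+PG)\big).$$
In Lemma 1 and Proposition 1 of Dellaportas and Kontoyiannis (2009), $K(G)$ is the asymptotic variance of $U=G-PG$, and $c(G)/K(G)$ is its optimal coefficient. The variance removed by $U$ is therefore $c(G)^2/K(G)$. This expression makes sense even when $\sigma_F^2=\infty$.

**Lemma 1.** *Assume (R).*

*(i) If $\sigma_F^2=\infty$, then $c(G)^2/K(G)$ is unbounded over bounded $G$ with $\pi(G)=0$.*

*(ii) If $\sigma_F^2<\infty$, there are bounded $G_j$ such that $U_j=G_j-PG_j$ satisfies $\|\bar F-U_j\|+\sigma_{F-U_j}\to0$. Moreover, there is a function $d$ with $E_\pi[d(X_0,X_1)\mid X_0]=0$, $E_\pi d(X_0,X_1)^2=\sigma_F^2$, and*
$$Y_0+Y_1=d(X_0,X_1)+d(X_1,X_0)\qquad P_\pi\text{-a.s.}\tag{2}$$

*Proof.* Let $G_j=f_j(P)\bar F$, where $f_j(t)=(1-t)^{-1}\mathbb I\{t\le1-1/j\}$. Both $c(G_j)$ and $K(G_j)$ equal the part of the integral in (1) over $t\le1-1/j$. The spectral measure of $\bar F-U_j$ is the restriction of $\rho$ to $t>1-1/j$. All the quantities involved are continuous in $G\in L_2(\pi)$, so the $G_j$ may be replaced by bounded, centered functions. This gives (i) and the first claim of (ii).

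The functions $d_j(x,y)=G_j(y)-PG_j(x)$ satisfy $d_j(x,y)+d_j(y,x)=U_j(x)+U_j(y)$. They form a Cauchy sequence in $L_2$ of the symmetric measure $\pi(dx)P(x,dy)$, because the distance between $d_j$ and $d_l$ is $\sigma_{U_j-U_l}$. Take $d$ to be their limit. ∎

**Lemma 2.** *Assume (R) and $\sigma_F^2=\infty$. Then, for every $x$ and every $h>0$,*
$$\sup_{y\in\mathbb R}P_x\{|S_n-y|<h\sqrt n\}\to0.$$

*Proof.* Fix $t\ne0$ and put $\xi=t/\sqrt n$, $\psi_k(x)=E_xe^{i\xi S_k}$ and $\varphi_k=\pi(\psi_k)$. Dropping the first $r$ terms of $S_k$ shows that $\psi_k$ is within $r|\xi|\|\bar F\|+\delta_r$ of a constant in $L_2(\pi)$, where $\delta_r\to0$ by (R). Hence $\eta_n:=\sup_k\|\psi_k-\varphi_k\|\to0$.

Since $\psi_{k+1}=e^{i\xi\bar F}P\psi_k$, we have $\|\psi_k\|^2-\|\psi_{k+1}\|^2=K(\psi_k)$. Therefore $\sum_kK(\psi_k)\le1$, and $|\varphi_k|^2\ge|\varphi_n|^2-\eta_n^2$ for $k\le n$.

Let $G$ be bounded and centered, $H=G+PG$, and $z_k=\pi(H\psi_k)=O(\eta_n)$. Then
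$$z_{k+1}-z_k=\pi\big(H(e^{i\xi\bar F}-1)P\psi_k\big)-\pi\big(G(I-P^2)\psi_k\big).$$
The first term is $i\xi c(G)\varphi_k+O(|\xi|\eta_n+\xi^2)$. The second has modulus at most $\sqrt{K(G)K(\psi_k)}$.

Multiply by $\bar\varphi_k$ and sum over $k<n$. As $|\varphi_{k+1}-\varphi_k|=O(|\xi|)$, summation by parts shows that the left side is $o(\sqrt n)$. Thus
$$|\xi c(G)|\sum_{k<n}|\varphi_k|^2\le\sqrt{nK(G)}+o(\sqrt n),$$
so that $\limsup|\varphi_n|^2\le\sqrt{K(G)}/|t\,c(G)|$. By Lemma 1(i), $E_\pi e^{itS_n/\sqrt n}\to0$ for every $t\ne0$.

Integrating against a Gaussian density in $t$ gives $\sup_yE_\pi e^{-(S_n-y)^2/2n}\to0$, which proves the claim under $P_\pi$. Under $P_x$, discard the first $r$ terms, use (R), and let $r\to\infty$. ∎

### 2.3 The estimators

Given a batch size $b=b_n$, let $A=\lfloor n/b\rfloor$ and let $F_j$ be the average of $F(X_i)$ over $jb\le i<(j+1)b$. The *batch means* estimator is
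$$\hat\sigma^2_{n,\rm BM}=\frac b{A-1}\sum_{j=0}^{A-1}\big(F_j-\mu_n(F)\big)^2.$$

The empirical autocovariances, which vanish for $m\ge n$, are
$$\hat\gamma_m=\hat\gamma_{-m}=\frac1n\sum_{i=0}^{n-m-1}\big(F(X_i)-\mu_n(F)\big)\big(F(X_{i+m})-\mu_n(F)\big).$$
The *lag-window* estimator is $\hat\sigma^2_{n,w}=\sum_{m\in\mathbb Z}w(|m|/b)\hat\gamma_m$. We call the window $w$ *regular* if $w(0)=1$ and
$$w(x)=\int_{(0,1]}(s-x)_+\,\nu(ds)$$
for a finite signed measure $\nu$. The Bartlett window $(1-x)_+$ is regular, as are the Parzen, Tukey–Hanning and trapezoidal windows.

Finally, let $\hat\Gamma_m=\hat\gamma_{2m}+\hat\gamma_{2m+1}$ and $\hat m=\min\{m\ge0:\hat\Gamma_m\le0\}$. The *initial positive sequence* estimator is
$$\hat\sigma^2_{n,\rm pos}=-\hat\gamma_0+2\sum_{m<\hat m}\hat\Gamma_m.$$
The *monotone* version replaces $\hat\Gamma_m$ by $\min_{j\le m}\hat\Gamma_j$. The *convex* version uses the greatest convex minorant of $(\hat\Gamma_0,\dots,\hat\Gamma_{\hat m-1},0)$. Thus $\hat\sigma^2_{n,\rm conv}\le\hat\sigma^2_{n,\rm mono}\le\hat\sigma^2_{n,\rm pos}$.

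## 3 Four Simple Examples

The first two examples show when domination holds. The last two show that neither the range of batch sizes nor reversibility can be relaxed in general.

**Example 1. Posterior probabilities.** Take any Harris ergodic Metropolis–Hastings or random-scan Gibbs sampler, and let $F$ be the indicator of an event or of a model. Then $F$ is dominated by a constant. So batch means with $b_n=\lfloor\sqrt n\rfloor$ and all three initial sequence estimators converge to $\sigma_F^2$, however heavy the tails of the posterior and however slow the sampler.

**Example 2. Spectral gaps and drift conditions.** If the chain has a spectral gap, every $F\in L_2(\pi)$ is dominated, with $W=|F|$. Domination also holds in the setting of Dellaportas and Kontoyiannis (2009, Section 7). There $|F|$ is bounded by a multiple of $W\ge1$, where $PV-V\le-W+b\,\mathbb I_C$ for a small set $C$, and $\pi(V^2)<\infty$. Their Theorem 1 gives a square-integrable solution of the Poisson equation for $W$, so $\sigma_W^2<\infty$.

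**Example 3. Batches that are too long.** Let the $Y_i$ be independent standard normal variables, and $b_n=\lfloor cn/\log\log n\rfloor$ with $c>0$. At time $n_k=k^k$ there are $A\sim c^{-1}\log k$ batches, and for large $k$ the first one contains $[0,n_{k-1})$. The other batches give the lower bounds $(A-1)\hat\sigma^2_{n_k,\rm BM}\ge\chi^2_{A-2}$, with chi-squared variables that are independent across $k$.

By Cramér's theorem, $P\{\chi^2_{A-2}>(1+\eta)A\}=k^{-I/c+o(1)}$, where $I=(\eta-\log(1+\eta))/2$. For small $\eta>0$ these probabilities are not summable. Hence $\limsup\hat\sigma^2_{n,\rm BM}>1$ a.s.

**Example 4. A nonreversible chain.** From state $0$, a chain either stays put or, with probability $1/2$, makes a tour. The tour has a half-length $l\ge2$, drawn with probability $p_l\propto1/(l^3\log l)$. It visits $(l,1),\dots,(l,2l)$ in order and returns to $0$. Let $F$ equal $1$ on the first half of a tour, $-1$ on the second half, and $0$ at $0$.

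Then $S_n=u(X_n)-u(X_0)$, where $u\ge0$ is the sum accumulated in the current tour. Since $\pi\{u>x\}=O(1/(x\log x))$ and $|S_n|\le n$, we get $E_\pi S_n^2=O(n/\log n)$. The asymptotic variance is zero.

On the other hand, $\sum l^2p_l=\infty$, so the half-length $l_j$ of the $j$th tour satisfies $\limsup l_j/\sqrt j=\infty$ a.s. That tour ends at a time $n=O(j)$, at which batch means with $b_n=\lfloor\sqrt n\rfloor$ is at least $(1+o(1))l_j/\sqrt n-3$. Hence $\limsup\hat\sigma^2_{n,\rm BM}=\infty$ a.s., although $F$ is bounded and the chain is Harris ergodic.

## 4 Theory

All the results below hold for every initial state. The batch sizes may depend on the data, subject to the following regularity condition.

**(B)** There is a deterministic nondecreasing sequence $\beta_n\to\infty$, with $\beta_{2n}=O(\beta_n)$ and $\beta_n=o(n/\log\log n)$, such that $b_n/\beta_n$ is a.s. bounded away from $0$ and $\infty$.

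**Theorem 1.** *Assume (R).*

*(i) [Finite variance] If $\sigma_F^2<\infty$ and (B) holds, then $\hat\sigma^2_{n,\rm BM}\to\sigma_F^2$ a.s., and $\hat\sigma^2_{n,w}\to\sigma_F^2$ a.s. for every regular window $w$.*

*(ii) [Infinite variance] If $\sigma_F^2=\infty$, and a.s. $b_n\to\infty$ and $b_n=O(n/\log n)$, then the batch means and Bartlett estimators tend to infinity a.s.*

By Lemma 2 and the Kipnis–Varadhan theorem, $\sigma_F^2<\infty$ exactly when $S_n/\sqrt n$ has a normal limit. So under (R) and (B), these estimators are consistent whenever the central limit theorem is true.

The initial sequence estimators cut the sum of the $\hat\gamma_m$ sharply, at a random lag of unknown order. They require a uniform result.

**Theorem 2.** *Assume (R), $\sigma_F^2<\infty$, and that $F$ is dominated. Then, for every $R>0$,*
$$\max_{0\le b\le R\sqrt n}\Big|\sum_{m=0}^b(\hat\gamma_m-\gamma_m)\Big|\to0\qquad\text{a.s.}$$

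**Theorem 3.** *Assume (R), and that $F$ is dominated, or bounded above, or bounded below. Then $\hat\sigma^2_{n,\rm pos}$, $\hat\sigma^2_{n,\rm mono}$ and $\hat\sigma^2_{n,\rm conv}$ all converge a.s. to $\sigma_F^2\in[0,\infty]$.*

We return to control variates. Let $U=(U_1,\dots,U_k)$ be square-integrable functions of the state with $\pi(U)=0$. They need not have the form $G-PG$ for a known $G$; they could be score functions, for example. Let $\Sigma$ be the asymptotic covariance matrix of $(F,U)$, and $\hat\Sigma_n$ its batch means estimate.

The optimal coefficient vector is $\theta^*=\Sigma_{UU}^{-1}\Sigma_{UF}$, and the optimal variance is $\sigma_*^2=\sigma^2_{F-\langle\theta^*,U\rangle}$. Let $\hat\theta_n$ and $\hat s_n^2$ be their plug-in estimates from $\hat\Sigma_n$, with $\hat\theta_n=0$ if the inverse does not exist. Put $\hat\mu_n=\mu_n(F)-\langle\hat\theta_n,\mu_n(U)\rangle$. The case $k=0$ is the ordinary ergodic average.

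**Corollary 1.** *Assume (R) and (B), and that $\Sigma$ is finite and nonsingular.*

*(i) [Optimality] Almost surely, $\hat\theta_n\to\theta^*$ and $\hat s_n^2\to\sigma_*^2$. Also, $\sqrt n(\hat\mu_n-\pi(F))$ converges in distribution to $N(0,\sigma_*^2)$.*

*(ii) [Stopping] For $z>0$ let $\tau_\epsilon=\min\{n\ge1/\epsilon:z\hat s_n\le\epsilon\sqrt n\}$. Then, as $\epsilon\to0$,*
$$P_x\{|\hat\mu_{\tau_\epsilon}-\pi(F)|\le\epsilon\}\to P\{|N(0,1)|\le z\}.$$

## 5 Extensions

Theorem 1 needs no domination, but we have not removed that assumption from Theorems 2 and 3. It is used to control many bandwidths at once during a short burst of large values of $F$. Martingale structure alone seems insufficient here, since the quadratic variation of a martingale along nested partitions can be unbounded (Monroe, 1976).

We also do not know whether Theorem 1(ii) extends to the full range allowed by (B). Finally, all the results are asymptotic statements about a fixed chain. They do not say how long a particular run must be before its error bars can be trusted.

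## Appendix: Proofs of Theorems 1, 2 and 3

### A.1 Conventions

Intervals are intervals of integers. For a sequence $Z$, write $Z(I)=\sum_{i\in I}Z_i$, and let $Z^\sharp(I)$ be the maximum of $|Z(J)|$ over subintervals $J\subset I$. Let $\tilde\gamma_m=n^{-1}\sum_{0\le i<n-m}Y_iY_{i+m}$. The constants $c,C$ may change from line to line.

We work with the two-sided stationary chain, and write $\mathcal F_i=\sigma(X_j:j\le i)$. This suffices for the following reason. Changing finitely many $Y_i$ moves the vector of sums over any partition by $O(1)$ in Euclidean norm. Since $\sum_{i<n}|Y_i|=O(n)$, it moves $(\tilde\gamma_m)_{m\le R\sqrt n}$ by $O(n^{-1/2})$ in $\ell_1$. So the pathwise estimates from which the theorems are deduced describe tail events. By (R), these have the same probability under $P_x$ as under $P_\pi$.

Besides the inequalities of Doob, Azuma–Hoeffding, Bernstein and McDiarmid, we use the following. In the first three, $M^*$ is the maximal absolute partial sum of martingale differences $\xi_i$, and $V$ is the sum of their conditional variances.

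* If $|\xi_i|\le h$ and $V\le v$, then $P\{M^*\ge x\}\le2\exp\{-x^2/(2v+2hx/3)\}$ (Freedman, 1975).
* $E(M^*)^4\le C(EV^2+\sum_iE\xi_i^4)$ (Rosenthal's inequality; see Burkholder, 1973).
* $E\Phi(M^*)\le C_\Phi E\Phi\big((\sum_i\xi_i^2)^{1/2}\big)$ for convex increasing $\Phi$ with $\Phi(0)=0$ and $\Phi(2x)\le C\Phi(x)$ (Burkholder–Davis–Gundy; see Burkholder, 1973).
* If $f$ is a convex function of independent variables in $[-2,2]$, with Euclidean Lipschitz constant $\ell$, then $P\{|f-Ef|>x\}\le Ce^{-cx^2/\ell^2}$ (Talagrand, 1996).

### A.2 Proof of Theorem 1

Write $N=2^k$. Call a sequence $L=L_k$ of powers of two *admissible* if $L\to\infty$ and $a:=N/L$ satisfies $a/\log k\to\infty$. Then $\sum_ka^pe^{-ca}<\infty$ for all $p,c>0$. Let $\mathcal I_k$ be the partition of $[-N,N)$ into $2a$ intervals of length $L$.

**Lemma 3.** *There is an absolute constant $C$ such that, if $\sigma_F^2<\infty$ and $L$ is admissible, then*
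$$\limsup_k\frac1N\sum_{I\in\mathcal I_k}Y^\sharp(I)^2\le C\sigma_F^2\qquad\text{a.s.}$$

*Proof.* Let $D_i=d(X_i,X_{i+1})$ and $D_i'=d(X_{i+1},X_i)$. By (2), for $J=[s,t)$,
$$2Y(J)=D(J)+D'(J)+Y_s-Y_t.\tag{3}$$
Truncation and the ergodic theorem give $\sum_I\max_{i\in I\cup(I+1)}Y_i^2=o(N)$, since $L\to\infty$. The sequence $(D'_{-i-1})$ has the same law as $(D_i)$, and $i\mapsto-i-1$ preserves $\mathcal I_k$. It therefore suffices to prove the bound for $D$, and we may assume $ED_0^2=1$.

Let $v_i=E[D_i^2\mid\mathcal F_i]$, and define the stationary, $\mathcal F_i$-measurable variables
$$\kappa_i=\sup\{v(J):J=[j,i],\ v(J)>2|J|\},\qquad\sup\emptyset=0.$$
For $i\in I\in\mathcal I_k$,
$$v([\min I,i])\le\max(2L,\kappa_i).\tag{4}$$
For every $\eta\in(0,1/2)$, the ergodic theorem gives a random $C_\eta$ such that $v(J)\le(1+\eta)|J|+2\eta N+C_\eta$ for all $J=[j,i]$ with $|i|\le N$. Hence $\max_{|i|\le N}\kappa_i=o(N)$ a.s.

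Partition $\{\kappa_i\le N\}$ into the events
$$E_{i,1}=\{\kappa_i\le2L,\ |D_i|\le L/\sqrt N\},\qquad E_{i,3}=\{\kappa_i\le N,\ |D_i|>\sqrt N\},$$
and the rest, $E_{i,2}$. Put $D_{i,p}=D_i\mathbb I_{E_{i,p}}-E[D_i\mathbb I_{E_{i,p}}\mid\mathcal F_i]$. For large $k$, $D_i=\sum_pD_{i,p}$ throughout $[-N,N)$. Let $Z_{I,p}$ be the maximal absolute partial sum of the $D_{i,p}$ in $I$, starting from $\min I$. It is enough to bound $\sum_IZ_{I,p}^2$ for each $p$.

*The first part.* The increments are at most $2L/\sqrt N$ in absolute value, and by (4) their conditional variances over $I$ sum to at most $2L$. Freedman's inequality gives
$$P\{Z_{I,1}\ge x\mid\mathcal F_{\min I}\}\le2e^{-x^2/6L},\qquad x\le\sqrt N.$$
So $\exp\{\min(Z_{I,1}^2,N)/12L\}$ has conditional mean at most $3$. It follows that
$$P\Big\{\sum_IZ_{I,1}^2>48N\Big\}\le9^ae^{-4a}+4ae^{-a/6},$$
which is summable in $k$.

*The second part.* Let $u_i=E[D_i^2\mathbb I_{E_{i,2}}\mid\mathcal F_i]\le v_i$. By Doob's inequality, $Z_{I,2}^2-4u(I)$ has nonpositive mean given $\mathcal F_{\min I}$. Subtracting these means bounds $\sum_I(Z_{I,2}^2-4u(I))$ above by a sum $M_k$ of martingale differences. By Rosenthal's inequality,
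$$EM_k^2\le C\sum_IEu(I)^2+C\sum_{-N\le i<N}E[D_i^4;\,|D_i|\le\sqrt N].$$
By (4), $u(I)^2\le2\sum_{i\in I}u_i\max(2L,\kappa_i)$. On $E_{i,2}$ we have $\max(2L,\kappa_i)\le\kappa_i+2\sqrt N|D_i|$. Consequently,
$$\frac{EM_k^2}{N^2}\le C\,E\Big[D_0^2\Big(\frac{\kappa_0}N\mathbb I\{\kappa_0\le N\}+\frac{|D_0|}{\sqrt N}\mathbb I\{|D_0|\le\sqrt N\}\Big)\Big].$$
Summed over $k$, the expression in parentheses gives two bounded geometric series. Hence $M_k=o(N)$ a.s., and
$$\sum_IZ_{I,2}^2\le4v([-N,N))+o(N)=8N+o(N).$$

*The third part.* We have $(\sum_IZ_{I,3}^2/N)^{1/2}\le N^{-1/2}\sum_i|D_{i,3}|$. The right side has mean at most $4\sqrt N\,E[|D_0|;|D_0|>\sqrt N]$, which is summable in $k$. So it tends to zero a.s. ∎

Applying Lemma 3 with $2^pL$ in place of $L$, using Cauchy–Schwarz, and letting $p\to\infty$, we obtain
$$Y^\sharp([0,N))^2=o(aN)\qquad\text{a.s.}\tag{5}$$

Let $\mathcal P(n,s,b)$ be the partition of $[0,n)$ obtained by cutting at the points of $s+b\mathbb Z$.

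**Lemma 4.** *Let $\sigma_F^2<\infty$, let $L$ be admissible, and fix $R\ge1$. Almost surely,*
$$\frac1n\sum_{J\in\mathcal P(n,s,b)}Y(J)^2\to\sigma_F^2,$$
*uniformly over $N/4\le n\le N$, $L/R\le b\le RL$ and $0\le s<b$.*

*Proof.* First let $\bar F=G-PG$ with $G$ bounded. Then $D_i=G(X_{i+1})-PG(X_i)$ is bounded and $|Y(J)-D(J)|\le2\sup|G|$. There are $O(a)=o(N)$ cells, so we may replace $Y$ by $D$.

Fix $\eta>0$. For a fixed partition into $O(a)$ cells of length $O(L)$, the variables $(D(J)^2-\sum_{i\in J}D_i^2)/L$ are martingale differences. By Azuma's inequality they have uniform exponential tails given the past. Bernstein's inequality gives
$$P\Big\{\Big|\sum_JD(J)^2-\sum_{i=0}^{n-1}D_i^2\Big|>\eta N\Big\}\le2e^{-ca}.\tag{6}$$

Round $n,s,b$ down to multiples of $\lceil L/a^2\rceil$. There are $O(a^9)$ rounded triples, so a.s. the event in (6) eventually fails for all of them. Rounding moves each cut point $\min(n,s+jb)$, $0\le j\le\lceil2Ra\rceil$, by at most $CL/a$.

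Apply the maximal form of Azuma's inequality on $O(a^2)$ blocks. Except with probability $Ca^2e^{-ca}$, every interval $J\subset[0,N)$ of length at most $CL/a$ has $|D(J)|\le\eta\sqrt L$. In that case rounding changes the vector of cell sums by at most $C_R\eta\sqrt N$ in Euclidean norm. As $\eta$ is arbitrary and $n^{-1}\sum_{i<n}D_i^2\to K(G)$, the lemma follows for this $F$.

For general $F$, each cell meets a bounded number of intervals of $\mathcal I_k$, and conversely. So $\sum_JY(J)^2\le C_R\sum_IY^\sharp(I)^2$. Apply this inequality and Lemma 3 to $F-U_j$, with $U_j$ as in Lemma 1. The result follows from the triangle inequality on letting $j\to\infty$. ∎

*Proof of Theorem 1(i).* Let $L$ be a power of two within a factor of two of $\beta_N$. It is admissible, and $b_n/L$ is bounded away from $0$ and $\infty$ for $N/2<n\le N$.

Centering by the sample mean subtracts $|J|S_n/n$ from $Y(J)$. The squares of these corrections sum to at most $b_nS_n^2/n$, which is $o(N)$ by (5). So Lemma 4, applied to $\mathcal P(Ab_n,0,b_n)$, proves the claim for batch means.

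For lag windows, put $\Lambda_n(y)=\sum_m(y-|m|)_+\hat\gamma_m$, which is linear between consecutive integers. For integer $b$, two indices at distance $m<b$ share a cell for exactly $b-m$ values of $s$. Therefore
$$\Lambda_n(b)=\sum_{s=0}^{b-1}\frac1n\sum_{J\in\mathcal P(n,s,b)}\big(Y(J)-|J|S_n/n\big)^2.\tag{7}$$
By Lemma 4, $\Lambda_n(yb_n)/b_n\to y\sigma_F^2$ for every $y\in(0,1]$.

If $b\le b_n$, each $I\in\mathcal I_k$ meets $O(L)$ of the cells in (7), and each cell meets $O(1)$ such $I$. So Lemma 3 and (5) give $\sup_{y\le1}|\Lambda_n(yb_n)|=O(b_n)$. By dominated convergence,
$$\hat\sigma^2_{n,w}=\int\frac{\Lambda_n(yb_n)}{b_n}\,\nu(dy)\to\sigma_F^2\int y\,\nu(dy)=\sigma_F^2.\qquad∎$$

*Proof of Theorem 1(ii).* Fix $h,R,\eta>0$. By Lemma 2, for large $m_0$ the set
$$\mathcal X=\Big\{x:\ \sup_yP_x\{|S_m-y|<2h\sqrt m\}\le\eta\text{ for all }m\ge m_0\Big\}$$
has $\pi(\mathcal X)>0.95$.

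Let $2m_0\le b\le Rn/\log n$, and let $J_0,\dots,J_q$ be the cells of length $b$ in $\mathcal P(n,s,b)$, so that $q\ge n/b-3$. Call $j\ge1$ *flat* if the chain visits $\mathcal X$ in the first $\lceil b/2\rceil$ steps of $J_j$, and $|Y(J_j)-Y(J_{j-1})|<h\sqrt b$.

By the strong Markov property at the first such visit, $j$ is flat with conditional probability at most $\eta$, given the earlier cells. So at least $q/2$ indices are flat with probability at most $(2\sqrt\eta)^q$. For small $\eta$ this is at most $n^{-4}$, which is summable over $(n,s,b)$.

By the ergodic theorem, eventually at most $q/4$ cells have no such visit. Thus eventually, for all these $s$ and $b$, at least $q/4$ of the differences $|Y(J_j)-Y(J_{j-1})|$ are at least $h\sqrt b$. Hence
$$\inf_y\sum_{j=0}^q(Y(J_j)-y)^2\ge h^2qb/16.$$
By the definition of batch means and by (7), both estimators have lower limit at least $h^2/16$, and $h$ is arbitrary. ∎

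### A.3 Proof of Theorem 2

In this subsection, sums over $L$ run over powers of two. Let $\Phi(x)=x^4$ for $0\le x\le1$ and $\Phi(x)=4x-3$ for $x>1$. We first need an analogue of the theorem of Hsu and Robbins (1947).

**Lemma 5.** *If $\sigma_F^2<\infty$ and $h_L(x)=E_xS_L$, then*
$$\sum_LL\,E\Phi(|S_L|/L)<\infty\qquad\text{and}\qquad\sum_L\|h_L\|^2/L<\infty.$$

*Proof.* Let $q_L=\sum_{i=0}^{L-1}D_i^2$, with $D$ as in (3). For $x,y\ge0$ and $T>0$,
$$\min(x+y,T)\ge\min(x,T/4)+\min(y,T/4)+\tfrac T2\,\mathbb I\{x+y>T\}.$$
Fix $\lambda>0$ and put $\alpha_L=L^{-1}E\min(q_L,\lambda^2L^2)\le\sigma_F^2$, with $\alpha_{1/2}=0$. By stationarity,
$$\alpha_L-\alpha_{L/2}\ge\tfrac12\lambda^2L\,P\{q_L>\lambda^2L^2\}.$$
Summing gives $\sum_LLP\{\sqrt{q_L}>\lambda L\}\le2\sigma_F^2/\lambda^2$.

Since $\int_0^\infty\Phi'(\lambda)\lambda^{-2}d\lambda<\infty$, it follows that $\sum_LLE\Phi(\sqrt{q_L}/L)<\infty$. The Burkholder–Davis–Gundy inequality gives the same conclusion for $|D([0,L))|$, and by reversibility for $|D'([0,L))|$. Also $\sum_LL\Phi(|y|/L)\le6y^2$. The first claim now follows from (3).

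The second sum is at most
$$\int\sum_L\min\Big\{L,\frac4{L(1-t)^2}\Big\}\rho(dt)\le C\int\frac{\rho(dt)}{1-t}<\infty.\qquad∎$$

**Lemma 6.** *Let $\Theta_N(r)$ be the maximum of $N^{-1}|\sum_{i\in\mathcal A}Y_iY_{i+m}|$ over $r<m\le N$ and arithmetic progressions $\mathcal A\subset[0,N)$. Then $\lim_{r\to\infty}\limsup_N\Theta_N(r)=0$ a.s.*

*Proof.* By Cauchy–Schwarz, the ergodic theorem and approximation in $L_2(\pi)$, we may take $F$ bounded. Write
$$Y_j=P^r\bar F(X_{j-r})+\sum_{t<r}\big[P^t\bar F(X_{j-t})-P^{t+1}\bar F(X_{j-t-1})\big].$$
Put $j=i+m$, multiply by $Y_i$, and sum over $\mathcal A$. Each $t$ gives a martingale with bounded increments. By Azuma's inequality and a union bound, these are uniformly $o(N)$ a.s. The remaining term contributes at most $C\|\bar F\|\|P^r\bar F\|$ to the upper limit, and this tends to zero. ∎

*Proof of Theorem 2.* By (5) with $L$ of order $\sqrt N$,
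$$\max_m|\hat\gamma_m-\tilde\gamma_m|\le3Y^\sharp([0,n))^2/n^2=o(n^{-1/2})\qquad\text{a.s.}\tag{8}$$
Also $\tilde\gamma_m\to\gamma_m$ for each fixed $m$, and $\sum\gamma_m$ converges. It therefore suffices to prove
$$\lim_{r\to\infty}\limsup_n\max_{r<b\le R\sqrt n}\frac1n\Big|\sum_{0\le i,j<n:\ r<j-i\le b}Y_iY_j\Big|=0.\tag{9}$$

After adding a constant to $W$ and rescaling, assume $|\bar F|\le W$ and $\pi(W)\le1$. Write $W_i=W(X_i)$, and call an interval *bad* if $W(I)>2|I|$. From now on $N=4^k$, $N/4<n\le N$, and $B=2^{k+k_0}$, where $k_0\ge0$ is fixed with $2^{k_0}\ge R$.

Fix $p\ge2$, and partition $[0,N)$ into intervals of length $l=2^{-p}B$. There are $O(l)$ of them. By Lemma 5 for $F$ and for $W$, and the Borel–Cantelli lemma, a.s. these intervals satisfy
$$\max_I|Y(I)|=o(l),\qquad\max_IW(I)\le(1+o(1))l.\tag{10}$$
In particular, eventually no interval of length $B$ in $[0,N)$ is bad.

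Fix a power of two $L_0$. We bound the sum in (9) once for each shift $s\in[0,B)$, and then average the bounds over $s$. Let $n'$ be the largest point of $s+B\mathbb Z$ with $n'\le n-B$.

*Step 1: The two ends.* The pairs with $i<s$, and those with $i\ge n'$, form two polygons of diameter $O(B)$ with horizontal, vertical and diagonal sides. Each contains $O(4^p)$ squares of the grid of mesh $l$, and partly meets $O(2^p)$ others. By (10), their total contribution is at most $o(B^2)+C2^{-p}B^2$. As $p$ is arbitrary, it is $o(N)$, uniformly in $n,s,b$.

*Step 2: Decomposition into squares.* A *grid interval* of length $L\le B$ has the form $[s+jL,s+(j+1)L)$. A *grid square* is a product of two grid intervals of equal length. Partition the band $\{r<j-i\le b\}$ into maximal grid squares $I\times I'$. What is left after Step 1 is the sum of $Y(I)Y(I')$ over those squares with $I\subset[s,n')$. These squares, and all the grid squares containing them, lie in $[0,N)^2$.

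A maximal square has side $L\le B/2$, and $I'=I+tL$ with $1\le t\le B/L$. Its parent crosses an edge of the band, so for each $L$ only a bounded number of values of $t$ occur. The maximal squares of side $L$ are also invariant under translation by $(2L,2L)$. They therefore form a bounded number of *families*, in each of which $t$ is fixed and $I$ runs through every other grid interval.

The families with $L<L_0$ contribute at most $C_{L_0}N\Theta_N(r)$. In what follows, $L\ge L_0$.

*Step 3: Truncation.* Let $\tilde Y(I)$ be the point of $[-2|I|,2|I|]$ nearest to $Y(I)$. Replacing $Y(I)Y(I')$ by $\tilde Y(I)\tilde Y(I')$ has no effect unless $I$ or $I'$ is bad, and then the change is at most $W(I)W(I')$.

Assign each such square to the largest grid square $J\times J'$ that contains it and has a bad side. Its side length is at most $B/2$, and its parent has no bad side. So $W(J)W(J')\le16|J|^2$. The squares assigned to $J\times J'$ are disjoint, so this bounds their total error.

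The parent of $J\times J'$ crosses an edge of the band. Hence each bad interval is a side of only a bounded number of such squares. The total truncation error is thus at most $C\sum|J|^2$, summed over bad grid intervals $J\subset[0,N)$ with $|J|\ge L_0$.

An interval of length $L$ is a grid interval for a fraction $1/L$ of the shifts. The average error is therefore at most
$$C\sum_{i=0}^{N-1}\ \sum_{L\ge L_0}L\,\mathbb I\{W([i,i+L))>2L\}.\tag{11}$$

*Step 4: The martingale terms.* Let $g_L(x)=E_x\tilde Y([0,L))$. For a square of side $L$ put $g=g_L(X_{\max I})$ and $g'=g_L(X_{\min I'})$, and write
$$\tilde Y(I)\tilde Y(I')=\tilde Y(I)\big(\tilde Y(I')-g'\big)+\big(\tilde Y(I)-g\big)g'+gg'.\tag{12}$$
Along a family, the first terms are martingale differences, because $I$ precedes $I'$. By reversibility, the second terms are martingale differences in reverse time. Each has second moment at most $4L^3e_L$, where $e_L=L^{-3}E\tilde Y([0,L))^4$. By Lemma 5, $\sum_Le_L<\infty$.

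Let $M_L(s)$ be the largest absolute partial sum of either kind, with at most $N/L$ terms, over all $2B/L$ possible families. Doob's inequality gives
$$EM_L(s)^2\le C\,\frac BL\,\frac NL\,L^3e_L.$$
For all $n$ and $b$, the average contribution of the martingale terms is at most $C\mathcal M_k$, where $\mathcal M_k=B^{-1}\sum_s\sum_{L\le B}M_L(s)$. Since $B^2=4^{k_0}N$, the Minkowski and Cauchy–Schwarz inequalities give
$$\frac{E\mathcal M_k^2}{N^2}\le C\Big(\sum_{L\le B}\sqrt{e_LL/B}\Big)^2\le C\sum_{L\le B}e_L\sqrt{L/B}.$$
This is summable in $k$, so $\mathcal M_k=o(N)$ a.s.

*Step 5: The remaining terms.* Using $2|gg'|\le g^2+g'^2$, the average contribution of the last terms in (12) is at most
$$C\sum_{i=0}^{N-1}\ \sum_{L\ge L_0}g_L(X_i)^2/L.\tag{13}$$

Let $\phi_L(x)=E_x(W([0,L))-2L)_+$, and let $h_L^W$ be the function $h_L$ of Lemma 5 for $W$. Then $|g_L-h_L|\le\phi_L\le L+|h_L^W|$, which implies $\phi_L^2\le2L\phi_L+(h_L^W)^2$. Lemma 5 for $W$ gives $\sum_L\pi(\phi_L)<\infty$, since $(x-1)_+\le\Phi(x)$. Using Lemma 5 again, $\sum_L\|g_L\|^2/L<\infty$.

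Finally, apply the ergodic theorem to (11) and (13). The upper limit over $n$ in (9) is at most
$$C_{L_0}\limsup_N\Theta_N(r)+C\sum_{L\ge L_0}\Big(L\,P\{W([0,L))>2L\}+\|g_L\|^2/L\Big).$$
The series converges. Let $r\to\infty$, using Lemma 6, and then let $L_0\to\infty$. ∎

### A.4 Proof of Theorem 3

To apply Theorem 2, we must show that $\hat m=O(\sqrt n)$. This follows from a lower bound on the noise in the empirical autocovariances.

**Lemma 7.** *If $F$ is not $\pi$-a.s. constant, there is $\theta>0$ such that, for every $R>0$,*
$$\liminf_n\sum_{0\le m\le R\sqrt n}|\tilde\gamma_{2m}+\tilde\gamma_{2m+1}|\ge\theta R\qquad\text{a.s.}$$

*Proof.* Put $M=\lfloor R\sqrt n\rfloor$. For finitely supported sequences define
$$Q_m(y,y')=\sum_iy_i(y'_{i+2m}+y'_{i+2m+1}),\qquad\bar Q_m(y,y')=Q_m(y,y')+Q_m(y',y).$$
The $m$th term in the lemma is $|Q_m(Y^n,Y^n)|/n$, where $Y^n=Y\mathbb I_{[0,n)}$. The constants $c_0,\dots,c_3$ below are positive and do not depend on $R$.

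*Step 1: Independent signs.* By (R), the law of $(X_0,X_{r/2},X_r)$ tends to $\pi^{\otimes3}$ in total variation as $r\to\infty$ through even values. So for some even $r$, the variable $Y_{r/2}$ is not a function of $(X_0,X_r)$.

Given $(X_{jr})_j$, the segments $(Y_{jr+1},\dots,Y_{jr+r-1})$ are independent. Generate each one by drawing two conditionally independent copies and selecting one with a fair sign $\varepsilon_j$. The segment then equals the average of the copies plus $\varepsilon_ju_j$, where $u_j$ is half their difference. By the choice of $r$, the support of the law of $u_0$ contains a vector $u\ne0$.

Now $Q_0(u,u)=\frac12\sum_i(u_i+u_{i+1})^2>0$. Choose a bounded neighborhood $\mathcal U$ of $u$ with $Q_0\ge c_0$ on $\mathcal U\times\mathcal U$. Call $j$ *good* if $u_j\in\mathcal U$. By the ergodic theorem and conditional independence, the good indices have density $P\{u_0\in\mathcal U\}>0$.

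Regard $u_j$ as a sequence supported on its own segment. For distinct good $j,j'$,
$$\bar Q_m(u_j,u_{j'})\ge c_0\qquad\text{at }m=|j-j'|r/2.\tag{14}$$

Assign the good segments contained in $[0,n)$ alternately to two classes $\mathcal A$ and $\mathcal B$. Cut the indices into $O(n/M)$ runs of length at most $M/r$. A run with $q$ good indices contains at least $(q^2-1)/4$ pairs from $\mathcal A\times\mathcal B$. By Cauchy–Schwarz, for large $n$ there are at least $c_1nM$ such pairs with $|j-j'|r\le M$.

*Step 2: Decoupling.* Condition on everything except the signs in $\mathcal A\cup\mathcal B$, and let
$$\mathcal E_n=\Big\{\sum_{m\le M}|Q_m(Y^n,Y^n)|\le\theta M\sqrt n\Big\}.$$
Let $\varepsilon'$ be an independent copy of the signs. By two applications of Cauchy–Schwarz, $P(\mathcal E_n)^4$ is at most the probability that $\mathcal E_n$ holds for all four ways of using $\varepsilon$ or $\varepsilon'$ on $\mathcal A$ and on $\mathcal B$.

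The alternating sum of the four values of $Q_m$ is $\bar Q_m(y,y')$, where
$$y=\sum_{j\in\mathcal A}\xi_ju_j,\qquad y'=\sum_{j\in\mathcal B}\xi_ju_j,\qquad\xi_j=\varepsilon_j-\varepsilon_j'.$$
Define the matrix $T_{mj}=\bar Q_m(y,u_j)$, for $0\le m\le M$ and $j\in\mathcal B$. Then
$$P(\mathcal E_n)^4\le P\{\|T\xi_{\mathcal B}\|_1\le4\theta M\sqrt n\}.\tag{15}$$

*Step 3: Concentration.* The entries of $T$ are uniformly bounded and depend only on $\xi_{\mathcal A}$. By (14), $E\sum T_{mj}^2\ge2c_0^2c_1nM$. Each $\xi_j$ affects $O(M)$ entries. So by McDiarmid's inequality, $\sum T_{mj}^2\ge c_2nM$ except with probability $e^{-cn}$.

By Parseval's identity, the operator norm of $T$ is at most $C\sup_\omega|\sum_ty_te^{i\omega t}|$. This trigonometric polynomial has derivative $O(n^2)$. Hoeffding's inequality at $n^2$ equally spaced frequencies bounds the norm by $Cn^{0.6}$, except with probability $Cn^2e^{-cn^{0.2}}$.

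Fix $T$ with these two properties. Its rows $T_m$ have Euclidean norm at most $C\sqrt n$. Comparing second and fourth moments in each row gives
$$E\|T\xi_{\mathcal B}\|_1\ge c\sum_m\|T_m\|_2\ge\frac{c}{C\sqrt n}\sum_{m,j}T_{mj}^2\ge c_3M\sqrt n.$$
The convex function $\xi\mapsto\|T\xi\|_1$ has Lipschitz constant $O(\sqrt M\,n^{0.6})=O(n^{0.85})$. With $\theta=c_3/9$, Talagrand's inequality bounds the probability on the right of (15), given $T$, by $Ce^{-cn^{0.3}}$.

So the probabilities of $\mathcal E_n$, given everything but the signs, are a.s. summable. The Borel–Cantelli lemma completes the proof. ∎

*Proof of Theorem 3.* The case of constant $F$ is trivial.

The lower bound is Geyer's. For $\eta>0$, the sequence $(\Gamma_m-\eta)_+$ is convex and finitely supported. Since $\hat\Gamma_m\to\Gamma_m$ for each $m$, eventually $\hat m$ lies beyond its support, and it is a minorant of $(\hat\Gamma_0,\dots,\hat\Gamma_{\hat m-1},0)$. Letting $\eta\to0$ gives $\liminf\hat\sigma^2_{n,\rm conv}\ge\sigma_F^2$. This settles the case $\sigma_F^2=\infty$.

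Suppose $\sigma_F^2<\infty$. Then $F$ is dominated in all three cases, since, for example, $F\ge-h$ with $h\ge0$ implies $|F|\le F+2h$. Choose $R$ with $\theta R>\sum_m\Gamma_m$. By Theorem 2, Lemma 7 and (8),
$$\lim_n\sum_{m\le R\sqrt n}\hat\Gamma_m=\sum_m\Gamma_m<\liminf_n\sum_{m\le R\sqrt n}|\hat\Gamma_m|.$$
So for all large $n$ one of these terms is negative, and $\hat m\le R\sqrt n$. A second application of Theorem 2 gives
$$\hat\sigma^2_{n,\rm pos}=-\gamma_0+2\sum_{m<\hat m}\Gamma_m+o(1)\le\sigma_F^2+o(1).$$
The three estimators are ordered, so all of them converge. ∎

*Proof of Corollary 1.* Theorem 1(i) and polarization give $\hat\Sigma_n\to\Sigma$ a.s. This proves the convergence of $\hat\theta_n$ and $\hat s_n$, and hence $\epsilon^2\tau_\epsilon\to z^2\sigma_*^2>0$ a.s.

By Kipnis and Varadhan (1986), the rescaled partial sums of any centered, square-integrable function with finite asymptotic variance converge under $P_\pi$ to a Brownian motion with that variance. By (R), the same holds under every $P_x$. Now
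$$\sqrt n\big(\hat\mu_n-\pi(F)\big)=\sqrt n\,\mu_n\big(\bar F-\langle\theta^*,U\rangle\big)-\big\langle\hat\theta_n-\theta^*,\sqrt n\,\mu_n(U)\big\rangle.$$
The first term tends to $N(0,\sigma_*^2)$ and the second tends to zero in probability, which proves (i). The functional limit theorem gives the same two limits at the random time $n=\tau_\epsilon$, as in Glynn and Whitt (1992). This proves (ii). ∎
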